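\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}

\title{Beating Expectation-Propagation requires larger messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Expectation Propagation (EP) summarizes each of the $n$ factors of a posterior by a Gaussian. For smooth, strongly log-concave factors it finds the posterior mean up to $\O(n^{-2})$. We ask whether any other method could do better with summaries of the same size. We allow arbitrary fixed-point rules that store $k$ real numbers per factor, subject only to continuity. In dimension $d$, we prove that the $d(d+3)/2$ numbers stored by EP are exactly what is needed to improve on the $n^{-1}$ error of the mode, and that with this many numbers no method improves on $n^{-2}$. To beat EP on both mean and covariance, one must store as many numbers as a cubic log-density has parameters. For the mean alone, extra numbers can be worth much more than this suggests. In dimension one, the optimal errors with one, two and three numbers are of order $n^{-1}$, $n^{-2}$ and $n^{-5}$, and with $k$ numbers the optimal exponent lies between $2k-3$ and $2k-1$. The lower bounds rest on the Borsuk--Ulam theorem, and the new methods on a reflection of the posterior combined with Gauss quadrature.
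\end{abstract}

\section*{Introduction}

Expectation Propagation (EP, \cite{minka}) approximates a product of $n$ factors by keeping a small summary of each one, and adjusting the summaries until they are mutually consistent. Dehaene and Barthelm\'e \cite{db15} quantified how well this works. In dimension one, with two numbers per factor, every fixed point of EP is within $\O(n^{-2})$ of the true mean, whereas the mode is in general at a distance of order $n^{-1}$. Their theorem concerns one particular consistency rule. It does not say whether $n^{-2}$ is a limit of that rule or a limit of two-number summaries.

In this article, we ask for the smallest error that \emph{any} rule can reach with $k$ numbers per factor. The answer has two parts. First, EP is optimal in every dimension: smaller summaries do no better than the mode, and summaries of the same size do no better than EP. Second, the sequence $n^{-1},n^{-2}$ does not continue as one would guess. In dimension one, a third number brings the error on the mean down to $n^{-5}$, and this is again optimal. Section \ref{sec:back} defines the methods that we compare and reviews earlier work. Section \ref{sec:res} presents the bounds. Complete proofs are in the Supplement.

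\section{Background}\label{sec:back}

\subsection{The mode and the EP approximation}

The target distribution on $\R^d$ is
\[
p(x)\propto\prod_{i=1}^n\exp(-\phi_i(x)),
\]
with mean $\mu$ and covariance $\Sigma$. We call the functions $\phi_i$ the \emph{sites}. The cheapest estimate of $\mu$ is the mode, the solution of $\sum_i\nabla\phi_i(m)=0$. Each site contributes $d$ numbers to this equation.

EP attaches to each site a convex quadratic $\tilde\phi_i$, defined up to a constant, which takes $d(d+3)/2$ numbers. These define a Gaussian $q\propto\exp(-\sum_i\tilde\phi_i)$ and \emph{hybrids} $h_i\propto q\exp(\tilde\phi_i-\phi_i)$. They form a fixed point when each hybrid has the mean and covariance of $q$. The condition on $h_i$ involves the summaries and $\phi_i$, but no other site. This is the property of EP that we retain.

\subsection{Schemes with $k$ numbers per site}\label{sec:model}

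A \emph{scheme with budget} $k>0$ consists of the following, for each $n$, with $\nu=\lfloor kn\rfloor$:
\begin{itemize}
\item For each $i$ and each possible site $\phi$, a set $V_i(\phi)\subset\R^\nu$ of messages that site $i$ accepts. The \emph{fixed points} for $(\phi_1,\dots,\phi_n)$ are the elements of $\bigcap_iV_i(\phi_i)$.
\item Functions $\hat\mu(\lambda)$ and $\hat\Sigma(\lambda)$ that turn a message $\lambda\in\R^\nu$ into estimates.
\end{itemize}
We require that a fixed point can be chosen for each $(\phi_1,\dots,\phi_n)$, in a way that is continuous when the sites range over finite-dimensional affine families. Some condition of this kind is needed, since otherwise the digits of one real number could encode a whole site.

Nothing else is assumed. The rules may be nonlinear and differ between sites, each site sees the whole message, and the $\nu$ numbers may be shared unequally. For example, any protocol in which the sites broadcast $\nu$ numbers in a fixed order, each depending continuously on the sender's site and on the earlier numbers, is a scheme.

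As in \cite{db15}, a guarantee must hold at all fixed points. We define
\[
\eps_n(k)=\inf\,\sup\big(|\hat\mu-\mu|+\|\hat\Sigma-\Sigma\|\big),
\qquad
\eps^\mu_n(k)=\inf\,\sup|\hat\mu-\mu| .
\]
The infimum is over schemes with budget $k$. The supremum is over all sites in the class of section \ref{sec:res} and all their fixed points.

\subsection{Earlier work}

The known results bound the error of particular methods. Besides \cite{db15}, the large-data behavior of the EP iteration is studied in \cite{db18}. In fixed dimension, the rate $n^{-2}$ for the mean is also reached by the Tierney--Kadane approximation \cite{tk} and by Gaussian variational inference \cite{kr}. Larger summaries have been built from higher cumulants of the hybrids \cite{opw} and from polynomial approximations of the sites \cite{pass}. We know of no lower bound for this problem that holds across methods. The memory lower bounds for belief propagation in \cite{jklm} concern finite alphabets and reconstruction on trees.

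Our definition of a scheme is adapted from the message spaces of mathematical economics \cite{mr}; see \cite{abelson} for a related model of distributed computation. Those works ask for exact answers, while we need the order of the error. The use of the Borsuk--Ulam theorem against continuous encodings comes from nonlinear approximation \cite{dhm}. Bounding a dimension by showing that level sets contain no large flat pieces is a technique from property elicitation \cite{ffw}. Our constructions pair points on the two sides of the mean, an idea related to the two-point decompositions of \cite{pinelis}.

\subsection{Notation}

We write $\bar\phi=n^{-1}\sum_i\phi_i$ and $\sigma=n^{-1/2}$. The number of nonconstant monomials of degree at most $r$ in $d$ variables is
\[
N_r=\binom{d+r}{r}-1 .
\]
The mode thus uses $N_1$ numbers per site and EP uses $N_2$. The notation $f\asymp g$ means $cg\le f\le Cg$. All statements are for $n$ large enough. Constants may depend on $d$, $k$, $r$ and the class of sites, but not on $n$ or on the sites themselves.

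\section{Results}\label{sec:res}

We fix $0<\beta<K_2$ and positive numbers $K_3,\dots,K_J$. The class $\C$ of sites consists of the $C^J$ functions such that, for all $x$,
\begin{equation}\label{eq:class}
\beta I\preceq\nabla^2\phi(x)\preceq K_2I,\qquad
\|\nabla^j\phi(x)\|\le K_j\quad(3\le j\le J).
\end{equation}
These are the hypotheses of \cite{db15}, written in dimension $d$, with an upper bound on the curvature and an adjustable number of derivatives. Our upper bounds need $J$ to be large enough in terms of $k$. Our lower bounds hold for every $J$. They therefore also hold for any larger class of sites, including that of \cite{db15}.

\subsection{Small messages cannot separate aligned targets}

Take an affine family of sites $\phi_\omega$ with $N>k$ parameters. If site $i$ has parameter $\omega_i$, the target depends only on the average of the $\omega_i$. By the Borsuk--Ulam theorem, two opposite configurations $(\omega_i)$ and $(-\omega_i)$ share a fixed point. Each site checks the message on its own, so all $2^n$ configurations $(\pm\omega_i)$ share that fixed point too. A suitable choice of signs gives the following.

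\begin{lem}\label{lem:line}
Aligned targets with a common fixed point

Let $k<N$ and $\tau>0$. There is $c>0$ such that the following holds for large $n$, for every affine map $\omega\mapsto\phi_\omega$ from $[-1,1]^N$ to $\C$ and every scheme with budget $k$. There are a message $\lambda$ and a segment $\omega(t)=\omega(0)+tv$, $0\le t\le3$, in the cube, with $|v|_\infty\ge c$. For each $t\in\{0,1,2,3\}$, $\lambda$ is a fixed point for sites $\phi_{\omega_1},\dots,\phi_{\omega_n}$ whose average parameter is within $n^{-\tau}$ of $\omega(t)$.
\end{lem}

The scheme gives the same answer for these four targets. To bound its error from below, it is thus enough to find a family in which the moments vary along every segment.

\subsection{Computing the best possible error}

Here is the simplest case, with $d=1$ and $k<2$. Consider sites equal to $a_1x/n+a_2x^2/2+\delta x^3$ near the origin, with $\delta>0$ fixed. Laplace's method gives
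\[
-n\mu=\frac{a_1}{a_2}+\frac{3\delta}{a_2^2}+\O(n^{-1}).
\]
The level curves $a_1=\theta a_2-3\delta/a_2$ of the leading term are strictly concave, so none contains three aligned points. By Lemma \ref{lem:line}, the error is at least of order $n^{-1}$. In the Supplement, we build such families in all dimensions and at higher orders, and we construct schemes that match them.

\begin{thm}\label{thm:joint}
Optimal approximation of the mean and covariance

In every dimension $d$, for $r=1,2,3$,
\[
\eps_n(k)\asymp n^{-r}\qquad\text{whenever }N_r\le k<N_{r+1}.
\]
EP is a scheme with budget $N_2$, and it attains the optimal order $n^{-2}$. Moreover, $\eps_n(N_r)=\O(n^{-r})$ for every $r\ge1$.
\end{thm}

The rate of EP for $d=1$ is the result of \cite{db15}. What is new is that no scheme with budget below $N_3$ improves on it.

A scheme could also give up on the covariance and spend its whole budget on the mean. The next theorem limits what this can achieve.

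\begin{thm}\label{thm:mean}
Lower bounds for the mean alone

For $r\ge1$, let $D_r=\{j:2\le j\le r+1,\ j\equiv r+1\bmod 2\}$ and
\[
M_r=d+\sum_{j\in D_r}\binom{d+j-1}{j}.
\]
\begin{enumerate}
\item[(a)] If $k<M_r$, then $\eps_n^\mu(k)\ge cn^{-r}$.
\item[(b)] If $d=1$ and $k<3$, then $\eps_n^\mu(k)\ge cn^{-2}$.
\end{enumerate}
\end{thm}

This has three consequences. First, $M_1=N_2$. A scheme that stores fewer numbers per site than a full Gaussian, for instance a diagonal one when $d\ge2$, cannot beat the rate of the mode. Second, $M_2>N_2$ when $d\ge2$. Together with (b), this shows that $\eps_n^\mu(N_2)\asymp n^{-2}$ in every dimension, so EP is optimal even for the mean alone. Third, the least budget that gives an error $o(n^{-r})$ on the mean lies between $M_r$ and $N_{r+1}$. Both are equivalent to $d^{r+1}/(r+1)!$ for large $d$.

\subsection{Three numbers give five orders}

In dimension one, Theorem \ref{thm:joint} provides an error $\O(n^{-k})$ with $k$ numbers, while Theorem \ref{thm:mean}(a) only rules out beating $n^{-(2k-1)}$. The cases $k=1,2$ suggest that the upper bound is the right one. In fact, the lower bound is nearly attained.

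To see why, take a change of variable $x=m+T(y)$ that makes the target nearly symmetric. Then $\mu-m$ is proportional to $\int y\,e^{-n\psi(y)}dy$, where $\psi$ is an affine function of $\bar\phi$. In terms of the even and odd parts of $\psi$, this integral is
\[
-\int y\,\sinh\big(n\psi_{\rm odd}(y)\big)\,e^{-n\psi_{\rm even}(y)}\,dy .
\]
A Gauss rule with $k$ pairs of nodes $\pm y_j$ evaluates it to roughly $2k$ orders in $n^{-1}$. It seems to need $2k$ values of $\psi$, but one condition per pair is enough. Where $\psi_{\rm odd}$ vanishes, the value of $\psi_{\rm even}$ is irrelevant. Where $\psi_{\rm even}$ is known, the term is nearly linear in the sites, so the sites can add up their contributions to it.

\begin{thm}\label{thm:refl}
Optimal approximation of the mean in dimension one

For $d=1$,
\[
\eps_n^\mu(1)\asymp n^{-1},\qquad\eps_n^\mu(2)\asymp n^{-2},\qquad\eps_n^\mu(3)\asymp n^{-5},
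\]
and for every integer $k\ge4$,
\[
c\,n^{-(2k-1)}\le\eps_n^\mu(k)\le C\,n^{-(2k-3)} .
\]
\end{thm}

The schemes behind our upper bounds use little of the freedom allowed in section \ref{sec:model}. As in EP, all sites follow the same rule, each holds $k$ numbers, and they interact only through the sum of these numbers.

Note that the gain at $k=3$ is specific to the mean. By Theorem \ref{thm:joint}, a three-number scheme with error $n^{-5}$ on the mean has a worst-case error of order at least $n^{-3}$ on the variance.

\section{Conclusion}

The rate $n^{-2}$ of EP is the best that summaries of its size allow, and its summaries are the smallest that improve on the mode. A different divergence or update rule can improve constants, but not the worst-case order. Larger summaries, on the other hand, can be used much more efficiently for the mean than by adding one order per number.

Our bounds are worst-case statements in fixed dimension. Sites with known structure, such as those of a generalized linear model, can admit smaller summaries. We have not tracked constants, and we make no claim about the new schemes at small $n$. Two questions remain open: the exact exponent in Theorem \ref{thm:refl} for $k\ge4$, and whether the matching bounds of Theorem \ref{thm:joint} extend beyond $r=3$.

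\newpage
\appendix
\part*{Supplementary information of ``Beating Expectation-Propagation requires larger messages''}

By rescaling $x$, we assume that $\beta<1<K_2$. We use two standard facts.

\emph{Moment bounds.} Let a density $e^{-V}$ satisfy $H_1\preceq\nabla^2V\preceq H_2$, for constant positive definite matrices $H_1,H_2$. Its inverse covariance then lies between $H_1$ and $H_2$, by the Brascamp--Lieb and Cram\'er--Rao inequalities. The centered absolute moments of order at least one of its coordinates are at most those of $\mathcal N(0,H_1^{-1})$ \cite{bl}.

\emph{Laplace's method.} After rescaling by $\sigma$, our densities are bounded by $Ce^{-c|z|^2}$, so the region $|z|>\log n$ contributes less than any power of $n^{-1}$. On the remaining region we Taylor-expand the log-density and the exponential. Each remainder is bounded by the corresponding power of $\sigma$ times a polynomial in $|z|$, uniformly over $\C$.

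\section{Lower bounds for all schemes}

We first prove Lemma \ref{lem:line}, and then apply it to three families of sites.

\subsection{Proof of Lemma \ref{lem:line}}

The continuous choice of fixed point gives a continuous map $\lambda^*:[-1,1]^{Nn}\to\R^\nu$. Let $X$ be the $\nu$-skeleton of this cube, which is the set of points with at least $Nn-\nu$ coordinates equal to $\pm1$. The cube is contractible, so $X$ is $(\nu-1)$-connected. Hence there is an odd continuous map $S^\nu\to X$: start from two opposite vertices, and at each step extend to the upper hemisphere by connectivity and to the lower one by oddness.

The Borsuk--Ulam theorem says that a continuous map $S^\nu\to\R^\nu$ identifies two antipodal points \cite{mat}. So there is $(\omega_1,\dots,\omega_n)\in X$ with
\[
\lambda:=\lambda^*(\omega_1,\dots,\omega_n)=\lambda^*(-\omega_1,\dots,-\omega_n).
\]
Thus $\lambda\in V_i(\phi_{\omega_i})\cap V_i(\phi_{-\omega_i})$ for each $i$, and $\lambda$ is a fixed point for every choice of signs. Put $\alpha=1-k/N$. For some coordinate $j$, there is a set $I$ of at least $\alpha n$ indices with $|\omega_{ij}|=1$. Changing signs, we assume that $\omega_{ij}=1$ for $i\in I$.

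Next we find large groups of sites with almost equal sums. Let $\eta=n^{-\tau-1}$, and choose $\ell=\O(\log n)$ with $2^\ell>(2\ell n/\eta+1)^N$. Among any $\ell$ vectors of $[-n,n]^N$, two distinct subsets have sums within $\eta$ in the maximum norm, by the pigeonhole principle. Deleting their common elements makes them disjoint, and they are not both empty. By repetition, any list of such vectors splits into pairs of subsets of this kind and fewer than $\ell$ leftover vectors.

Apply this to $(\omega_i)_{i\in I}$, and call the pairs $(Y_s,Z_s)$. Apply it again to the list of vectors $\sum_{i\in Y_s}\omega_i$, indexed by $s$. Let $\mathcal A$ be the union of the first members of the new pairs, and $\mathcal B$ the union of the second members. The four groups
\[
\bigcup_{s\in\mathcal A}Y_s,\qquad\bigcup_{s\in\mathcal A}Z_s,\qquad\bigcup_{s\in\mathcal B}Y_s,\qquad\bigcup_{s\in\mathcal B}Z_s
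\]
are disjoint, miss at most $\ell+\ell^2$ elements of $I$, and have sums within $3n\eta$ of each other. The $j$th coordinate of the sum of a group is its size. Each group therefore has at least $\alpha n/5$ elements.

Start with all signs negative, and switch three of the groups one after the other. This gives four average parameters. Their successive differences are within $6\eta$ of each other and have $j$th coordinate at least $2\alpha/5$. The segment from the first average to the last has the required properties. \qed

\medskip
In each family below, differentiation under the integral shows that $\mu$ and $\Sigma$ are $\O(n)$-Lipschitz in $\omega$. When aiming at a bound $n^{-r}$, we take $\tau=r+2$. The output at $\lambda$ is then within $\eps$ of the moments at the exact points $\omega(0),\dots,\omega(3)$, where $\eps$ is the error of the scheme plus $\O(n^{-r-1})$. It is enough to prove that $\eps\ge cn^{-r}$.

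\subsection{Perturbations of a Gaussian}\label{sec:pert}

Fix a smooth, even, compactly supported function $\chi$ equal to $1$ near $0$. We use sites
\[
\phi_\omega(x)=\tfrac12|x|^2+\delta\chi(x)P_\omega(x).
\]
Here $P_\omega$ is a polynomial depending linearly on $\omega$, with no constant term, linear coefficients $\O(n^{-1})$ and other coefficients $\O(1)$. These sites are in $\C$ for small $\delta$. In sections \ref{sec:pert} to \ref{sec:meanlow}, constants do not depend on $\delta$. We choose $\delta$ small, and then $n$ large.

Along the segment of Lemma \ref{lem:line}, the variable $z=x/\sigma$ has density proportional to $e^{-|z|^2/2-W_t(z)}$, where $W_t(z)=\delta n\chi(\sigma z)P_{\omega(t)}(\sigma z)$. Since $\sigma|z|$ is bounded on the support of $W_t$,
\[
|W_t(z)|\le C\delta(1+|z|^2),\qquad|W_t(z)-W_t(-z)|\le C\delta\sigma(1+|z|^3).
\]
Let $\E$ and $\|\cdot\|$ denote the expectation and the $L^2$ norm for the standard Gaussian, and put $\langle f\rangle_t=\E[fe^{-W_t}]$. For polynomials $f$ of bounded degree, these two bounds give
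\begin{equation}\label{eq:gauss}
\langle f\rangle_t=\E f+\O(\delta\|f\|),\qquad\text{and}\qquad
\langle f\rangle_t=\O(\delta\sigma\|f\|)\ \text{ if $f$ is odd.}
\end{equation}
Define the polynomial $g(z)=\delta nP_v(\sigma z)$, which has norm $\O(\delta)$. Up to exponentially small terms due to $\chi$, which we omit,
\begin{equation}\label{eq:deriv}
\partial_t\langle f\rangle_t=-\langle fg\rangle_t,\qquad\partial_t^2\langle f\rangle_t=\langle fg^2\rangle_t .
\end{equation}
We may assume that $\eps\le\delta/n$, as otherwise there is nothing to prove. Then $\hat z=\hat\mu/\sigma$ is $\O(\delta\sigma)$ by \eqref{eq:gauss}, and
\begin{equation}\label{eq:Phi}
\Phi(t):=\langle z-\hat z\rangle_t=\O(\eps/\sigma)\qquad\text{for }t=0,1,2 .
\end{equation}
We will use the mean value theorem in the following form. If a real function is $\O(\eta)$ at $0$, $1$ and $2$, then each of its first two derivatives is $\O(\eta)$ at some point of $[0,2]$.

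\subsection{The lower bounds of Theorem \ref{thm:joint}}

The case $r=1$ follows from Theorem \ref{thm:mean}(a), which is proved below. Let $r\in\{2,3\}$ and $N=N_{r+1}$. Let $\omega$ list the coefficients of the nonconstant monomials of degree at most $r+1$, and let $P_\omega$ be the corresponding polynomial with its linear part divided by $n$.

A monomial of degree $j\ge2$ enters $g$ with a factor $\delta\sigma^{j-2}$, and a linear one with a factor $\delta\sigma$. Hence $\|g-\E g\|\ge c\delta\sigma^{r-1}$. Multiplying $\langle\cdot\rangle_t$ by $e^{t\E g}=1+\O(\delta)$ preserves \eqref{eq:gauss} and \eqref{eq:Phi}, and replaces $g$ by $g-\E g$ in \eqref{eq:deriv}. So we assume that $\E g=0$, and write $g=g_1+g_2+g_3+g_4$ for its decomposition by Hermite degree.

Let $\hat M=n\hat\Sigma+\hat z\hat z^\top$, which is $I+\O(\delta)$, and let $\Psi(t)=\langle zz^\top-\hat M\rangle_t$. Both $\Phi$ and $\Psi$ are $\O(n\eps)$ at $t=0,1,2$. The first derivatives of their entries show that $\E[zg]$ and $\E[(zz^\top-I)g]$ are $\O(n\eps+\delta\|g\|)$. That is,
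\[
\|g_1+g_2\|=\O(n\eps+\delta\|g\|).
\]
The second derivative of $\operatorname{tr}\Psi$ gives
\[
\E[(|z|^2-d)g^2]=\O(n\eps+\delta\|g\|^2).
\]
By integration by parts, $\E[(|z|^2-d)g_j^2]=2\E[g_j\,z\cdot\nabla g_j]=2j\|g_j\|^2$. The cross term between $g_3$ and $g_4$ vanishes by parity. The left side of the last display is therefore at least $6\|g\|^2-C\|g_1+g_2\|\,\|g\|$. For small $\delta$ we get $\|g\|^2\le Cn\eps$, and so $\eps\ge c\delta^2n^{-r}$. \qed

\subsection{Proof of Theorem \ref{thm:mean}(a)}\label{sec:meanlow}

We take
\[
P_\omega(x)=(1+x_1)\Big(n^{-1}\sum_{|\alpha|=1}\omega_\alpha x^\alpha+\sum_{|\alpha|\in D_r}\omega_\alpha x^\alpha\Big),
\]
which has $M_r$ parameters. Then $g=(1+\sigma z_1)(\sigma b\cdot z+f)$, where $b\in\R^d$ is bounded and all monomials of $f$ have their degree in $D_r$. Since $|v|_\infty\ge c$, either $|b|\ge c\delta$ or $\|f\|\ge c\delta\sigma^{r-1}$.

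\emph{Even $r$.} The polynomial $\zeta=\sigma b\cdot z+f$ is odd, and $\|\zeta\|\ge c\delta\sigma^{r-1}$. The even part of $z_1g^2$ is $2\sigma z_1^2\zeta^2$. By \eqref{eq:gauss} and \eqref{eq:deriv}, for all $t$,
\[
\Phi_1''(t)=2\sigma\|z_1\zeta\|^2+\O(\delta\sigma\|\zeta\|^2)\ge c\sigma\|\zeta\|^2 .
\]
The last step uses the equivalence of norms on polynomials of bounded degree.

\emph{Odd $r$.} Now $f$ is even, and we put $\zeta=b\cdot z+z_1f$. Since $z_1f$ has no linear monomial, $\|\zeta\|\asymp|b|+\|f\|\ge c\delta\sigma^{r-1}$. The odd part of $g$ is $\sigma\zeta$ and its even part is $f+\sigma^2z_1\,b\cdot z$. Thus, for all $t$,
\[
\Phi'(t)=-\sigma\E[z\zeta]+\O(\delta\sigma\|\zeta\|),\qquad
\Phi_1''(t)=2\sigma\E[z_1f\zeta]+\O(\delta\sigma\|\zeta\|^2).
\]
For all $t$ and $t'$, it follows that
\[
\tfrac12\Phi_1''(t)-b\cdot\Phi'(t')=\sigma\|\zeta\|^2(1+\O(\delta)).
\]

In both cases, \eqref{eq:Phi} and the mean value theorem give $\sigma\|\zeta\|^2\le C\eps/\sigma$. Hence $\eps\ge c\delta^2n^{-r}$. \qed

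\subsection{Proof of Theorem \ref{thm:mean}(b)}

This bound comes from a third difference, so it uses all four points. For a small fixed $\delta$, take
\[
\phi(x)=\frac{a_1x}{n}+\frac{a_2x^2}{2}+\chi(x)(a_3x^3+\delta x^5),\qquad(a_1,a_2-1,a_3)\in[-\delta,\delta]^3 .
\]
Let $z\sim\mathcal N(0,a_2^{-1})$ and $\zeta=a_1z+a_3z^3$, and write $\kappa$ for joint cumulants. Laplace's method gives
\[
-n\mu=F_1+n^{-1}F_2+\O(n^{-2}),\qquad F_1=\kappa(z,\zeta),\qquad F_2=\delta\kappa(z,z^5)+\tfrac16\kappa(z,\zeta,\zeta,\zeta).
\]
Here $F_1=a_1/a_2+3a_3/a_2^2$. With $y=\sqrt{a_2}\,z$ and $H=y^3-3y$, we have $\zeta=a_2^{1/2}F_1y+a_2^{-3/2}a_3H$. The values $\kappa(y,y,y,H)=6$, $\kappa(y,y,H,H)=36$ and $\kappa(y,H,H,H)=324$ then yield
\begin{equation}\label{eq:F2}
a_2^2F_2=\frac{15\delta}{a_2}+3F_1^2a_2a_3+18F_1\frac{a_3^2}{a_2}+54\frac{a_3^3}{a_2^3}.
\end{equation}

Suppose that $n^2\eps\to0$ along a subsequence, and put $\theta_n=-n\hat\mu$. On the segment, the $a_j$ are affine in $t$. At $t=0,1,2,3$, we have
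\[
(a_1a_2+3a_3-\theta_na_2^2)+n^{-1}a_2^2F_2=o(n^{-1}).
\]
The bracket is quadratic in $t$, so the third difference of $a_2^2F_2$ tends to $0$. Pass to a further subsequence along which the segment and the bounded sequence $\theta_n$ converge, the latter to $\theta$. On the limit segment, which is not a point, the third difference of \eqref{eq:F2} is zero. The limit of the bracket vanishes at four points, so for all $t$,
\[
F_1=\theta,\qquad3a_3=a_2(\theta a_2-a_1).
\]
If $a_2$ is constant, then $a_3$ is not, since otherwise $a_1$ would be constant too. In that case \eqref{eq:F2} has degree exactly three in $t$. If $a_2$ is not constant, then $\theta a_2-a_1$ must be, because $a_3$ is affine. Then $a_3/a_2$ is constant, and \eqref{eq:F2} is $15\delta/a_2$ plus a quadratic in $t$. In both cases the third derivative of \eqref{eq:F2} never vanishes, so its third difference is not zero. This is a contradiction. \qed

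\section{Schemes that reach the bounds}

\subsection{From an affine equation to a scheme}

Our schemes have a state $s=(m,s')\in\R^d\times\Omega$, with $\Omega\subset\R^{k-d}$ compact. They are defined by a function
\[
F(\phi,s)=F_0(\phi,s)+n^{-1}F_1(\phi,s)\in\R^k,
\]
where $F_1$ may depend on $n$. We require three properties.
\begin{itemize}
\item $F_0$ and $F_1$ are affine in the derivatives $\nabla^j\phi(m)$, $1\le j<J$. Their coefficients are functions of $s'$ that are bounded in $C^1(\Omega)$ uniformly in $n$, and those of $F_0$ are polynomials.
\item $F_0$ is triangular. Its first block is $\nabla\phi(m)$. Each later block is a function of the earlier blocks of $s$, plus a new block of $s'$ multiplied by $-1$ or (when $d=1$) by $\phi''(m)$.
\item $\Omega$ contains a ball of fixed radius around the $s'$-component of the zero of $F_0(\phi,\cdot)$, for every $\phi\in\C$.
\end{itemize}
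A message is $(\lambda_1,\dots,\lambda_n)$ with $\lambda_i\in\R^k$, and its state is $s=n^{-1}\sum_i\lambda_i$. Site $i$ accepts it if $s\in\R^d\times\Omega$ and $\lambda_i=s-F(\phi_i,s)$. Because $F$ is affine in $\phi$, fixed points correspond exactly to solutions of $F(\bar\phi,s)=0$.

\begin{lem}\label{lem:solve}
For large $n$, the equation $F(\bar\phi,s)=0$ has a unique solution in $\R^d\times\Omega$. It depends continuously on $\bar\phi$ and satisfies $\nabla\bar\phi(m)=\O(n^{-1})$. Any state with $|F(\bar\phi,s)|\le\eta$, for $\eta$ small, is within $C\eta$ of it. In particular, $F$ defines a scheme with budget $k$.
\end{lem}

\begin{proof}
We have $|F_1|\le C(1+|\nabla\bar\phi(m)|)$. If $|F|\le\eta$, the first block thus gives $\nabla\bar\phi(m)=\O(\eta+n^{-1})$, and then $F_0=\O(\eta+n^{-1})$. Solving block by block shows that $F_0$ is a diffeomorphism of $\R^k$. On a small fixed ball around $0$, its inverse is uniformly Lipschitz and takes values in $\R^d\times\Omega$. In the coordinate $F_0$ on this ball, $F$ is the identity plus a map whose size and Lipschitz constant are $\O(n^{-1})$. The contraction principle gives the claims.
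\end{proof}

\subsection{Error $n^{-r}$ with $N_r$ numbers}\label{sec:taylor}

We first express the gradient and Hessian at the true mean in terms of the higher derivatives. We then note that, to the required order, this expression is affine in the derivatives that we cannot store.

Let $t_j=\nabla^j\bar\phi(\mu)$ and $\Pi=(n\Sigma)^{-1}$. As in \cite{db15}, the identity $\int p\,\nabla\bar\phi=0$ and the bound $\Sigma\preceq(n\beta)^{-1}I$ show that $b=nt_1$ is bounded. This settles $r=1$: take $F=\nabla\phi(m)$, $\hat\mu=m$ and $\hat\Sigma=0$.

Let $r\ge2$. The negative log-density of $z=(x-\mu)/\sigma$ has the expansion
\[
\sigma b\cdot z+\sum_{j\ge2}\sigma^{j-2}\,t_j[z,\dots,z]/j!\,.
\]
Give weight $1$ to $b$ and weight $j-2$ to $t_j$. Since $z$ has mean $0$ and inverse covariance $\Pi$, Laplace's method and parity give the asymptotic expansions
\[
b\sim-\tfrac12t_3[t_2^{-1}]+\sum_{\ell\ge1}n^{-\ell}U_{2\ell+1},\qquad
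\Pi\sim t_2+\sum_{\ell\ge1}n^{-\ell}U_{2\ell}.
\]
Here $U_w$ is a polynomial in $b,t_3,t_4,\dots$, homogeneous of weight $w$, with coefficients smooth in $t_2$. We solve for $b$ and $t_2$ by repeated substitution, which preserves the relation between weights and powers of $n$:
\begin{equation}\label{eq:exp}
t_1=\sum_{\ell=1}^{r-1}n^{-\ell}G_\ell+\O(n^{-r}),\qquad
t_2=\Pi+\sum_{\ell=1}^{r-2}n^{-\ell}H_\ell+\O(n^{1-r}).
\end{equation}
The functions $G_\ell$ and $H_\ell$ are polynomials in $t_3,t_4,\dots$ of weights $2\ell-1$ and $2\ell$, with coefficients smooth in $\Pi$. In particular, $G_1=-\frac12t_3[\Pi^{-1}]$. All weights in \eqref{eq:exp} are at most $2r-3$, while each of $t_{r+1},t_{r+2},\dots$ has weight at least $r-1$. So $G_\ell$ and $H_\ell$ are jointly affine in these tensors.

Take the state $s=(m,B,\alpha_3,\dots,\alpha_r)$, where $B$ is a symmetric matrix and $\alpha_j$ is a symmetric tensor of order $j$. It has $N_r$ coordinates. Let the blocks of $F$ be
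\[
\nabla\phi(m)-\sum_{\ell=1}^{r-1}n^{-\ell}G_\ell,\qquad
\nabla^2\phi(m)-B-\sum_{\ell=1}^{r-2}n^{-\ell}H_\ell,\qquad
\nabla^j\phi(m)-\alpha_j\quad(3\le j\le r),
\]
with $G_\ell$ and $H_\ell$ evaluated at $(B,\alpha_3,\dots,\alpha_r,\nabla^{r+1}\phi(m),\nabla^{r+2}\phi(m),\dots)$. Lemma \ref{lem:solve} applies, with $B\succeq\beta I/2$ on $\Omega$.

By \eqref{eq:exp}, the state $(\mu,\Pi,t_3,\dots,t_r)$ solves $F(\bar\phi,\cdot)=0$ up to $\O(n^{1-r})$, so it is within $\O(n^{1-r})$ of the solution. It solves the first block up to $\O(n^{-r})$. Subtracting the first blocks gives $\nabla\bar\phi(m)-\nabla\bar\phi(\mu)=\O(n^{-r})$. By strong convexity, the outputs $\hat\mu=m$ and $\hat\Sigma=(nB)^{-1}$ have errors $\O(n^{-r})$. \qed

\subsection{EP is an optimal scheme}

We must check that EP has a continuous choice of fixed point, and that the rate of \cite{db15} holds in dimension $d$. We use integration by parts under the hybrids, as in \cite{db15,db18}.

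Write $B_i=\nabla^2\tilde\phi_i$, $B=n^{-1}\sum_iB_i$ and $q=\mathcal N(m,(nB)^{-1})$. We use the coordinates
\[
\gamma_i=\nabla\tilde\phi_i(m)-\nabla\phi_i(m),\qquad\Delta_i=B_i-\nabla^2\phi_i(m).
\]
They determine $m$, through $\nabla\bar\phi(m)=-n^{-1}\sum_i\gamma_i$, and then all the $\tilde\phi_i$. Both $m$ and $B$ are Lipschitz functions of $(\gamma_i,\Delta_i)_i$ for the maximum norm over $i$.

Let $y=x-m$, and let $\rho_i(y)$ be the remainder of the second-order Taylor expansion of $\phi_i$ at $m$. The negative log-density of $h_i$ is $\rho_i(y)-\gamma_i\cdot y+\frac12y^\top A_iy$, with $A_i=nB-\Delta_i$. Assume that $A_i$ and $B$ are positive definite. Integration by parts under $h_i$ gives
\[
E_i\nabla\rho_i-\gamma_i+A_iE_iy=0,\qquad
E_i[\nabla\rho_i\,y^\top]-\gamma_iE_iy^\top+A_iE_i[yy^\top]=I .
\]
Thus $E_iy=0$ if and only if $\gamma_i=E_i\nabla\rho_i$. In that case $E_i[\nabla\rho_i\,y^\top]nB=\Delta_i-nA_iXB$, where $X=E_i[yy^\top]-(nB)^{-1}$. The symmetric part of $A_iXB$ vanishes only for $X=0$, because otherwise $\operatorname{tr}(XA_iXB)>0$. The fixed-point conditions are therefore equivalent to
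\begin{equation}\label{eq:ep}
\gamma_i=E_i\nabla\rho_i,\qquad\Delta_i=\operatorname{sym}\big(E_i[\nabla\rho_i\,y^\top]\,nB\big).
\end{equation}

At any fixed point, the moment bounds applied to $h_i$ give $\beta I\preceq B_i\preceq K_2I$. So $A_i$ is positive definite, and $h_i$ is $n\beta$-strongly log-concave with mean $m$. Since $\nabla\rho_i=\O(|y|^2)$, \eqref{eq:ep} shows that $\gamma_i$ and $\Delta_i$ are $\O(\sigma)$. All fixed points thus lie in the ball where $|\gamma_i|,\|\Delta_i\|\le\beta/2$ for all $i$.

On this ball, all $B_i$ and $A_i$ are positive definite. The negative log-density of $z=y/\sigma$ under $h_i$ is $\frac12z^\top Bz+\O(\sigma(1+|z|^2))$, and its derivative with respect to the coordinates is $\O(1+|z|^2)$. Also, $\nabla\rho_i(\sigma z)$ and its derivative in $m$ are $\O(\sigma^2|z|^2)$. The right side of \eqref{eq:ep} therefore has size and Lipschitz constant $\O(\sigma)$. For large $n$ it has exactly one fixed point, which is continuous in the sites. So EP is a scheme.

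Finally, the moments of $z$ are those of $\mathcal N(0,B^{-1})$ up to $\O(\sigma)$. Expanding $\nabla\rho_i$ in \eqref{eq:ep} and using parity gives
\[
\gamma_i=\frac1{2n}\nabla^3\phi_i(m)[B^{-1}]+\O(n^{-2}),\qquad\Delta_i=\O(n^{-1}).
\]
Averaging over $i$, we see that $(m,B)$ solves the two blocks of section \ref{sec:taylor}, for $r=2$, up to $\O(n^{-2})$ and $\O(n^{-1})$. So does $(\mu,\Pi)$. The last paragraph of that section then bounds both errors of EP by $\O(n^{-2})$. This completes the proof of Theorem \ref{thm:joint}. \qed

\subsection{Reflection schemes}\label{sec:refl}

We turn to Theorem \ref{thm:refl}. Its lower bounds follow from Theorem \ref{thm:mean}, since $M_{2k-1}=k+1$ when $d=1$. Its upper bounds for $k\le2$ follow from Theorem \ref{thm:joint}. For $k\ge3$, we describe here a scheme that depends on two projections, and we bound its error. The projections are chosen in the next two sections.

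Put $b=\lfloor2k/3\rfloor$, $a=k+1-b\ge2$ and $R=2k$. The state is
\[
s=(m,\ c_1,\dots,c_{b-1},\ \theta_1,\dots,\theta_{a-1})\in\R^k,
\]
and the output is $\hat\mu=m$. For a site $\phi$ and small $y$, define
\[
T(y)=y+\sum_{j=1}^{b-1}c_jy^{2j},\qquad
\psi(y)=\phi(m+T(y))-\phi(m)-\frac1n\log\frac{T(y)T'(y)}{y}.
\]
Let $e_j$ and $o_j$ be the Taylor coefficients of $y^{2j}$ and $y^{2j+1}$ in $\psi$. They are affine in $\phi$. Define the polynomials
\[
S(u)=\sum_{j=1}^Re_jn^{1-j}u^j,\qquad A(u)=\sum_{j=0}^Ro_jn^{-j}u^j,\qquad
\Theta(u)=\sum_{j=1}^{a-1}\theta_jn^{1-j}u^j,
\]
and the linear functional
\[
\Lambda(f)=\int_\R z^2f(z^2)\,e^{-\theta_1z^2}\sum_{\ell=0}^R\frac{(\theta_1z^2-\Theta(z^2))^\ell}{\ell!}\,dz .
\]
Let $\pi_e$ and $\pi_o$ be linear projections of the polynomials of degree at most $R$ onto $\operatorname{span}(u,\dots,u^{a-1})$ and $\operatorname{span}(1,\dots,u^{b-1})$. We require them to be smooth functions of $(\theta,n^{-1})$ for $\theta_1>0$ and $n^{-1}$ near $0$. The $k$ equations of the scheme are
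\begin{equation}\label{eq:refl}
\pi_oA=0,\qquad\pi_eS=\Theta .
\end{equation}

Multiply the coefficient of $u^j$ by $n^j$ in the first equation, and by $n^{j-1}$ in the second. The equations become
\[
o_j+\O(n^{-1})=0\quad(0\le j<b),\qquad e_j-\theta_j+\O(n^{-1})=0\quad(1\le j<a).
\]
At $n^{-1}=0$ we have $o_0=\phi'(m)$, and for $1\le j<b$, $o_j$ is $\phi''(m)c_j$ plus a function of $m,c_1,\dots,c_{j-1}$. The limit system is thus triangular. Its solution has bounded $c$ and $\theta$, with $\theta_1=\phi''(m)/2$. Lemma \ref{lem:solve} applies, with $\theta_1\ge\beta/4$ on $\Omega$.

From now on, $\phi=\bar\phi$ and $s$ is the solution. Let $D=S-\Theta-\kappa_0$, where $\kappa_0=\O(n^{1-a})$ is a constant that we are free to choose. By \eqref{eq:refl}, $A=(I-\pi_o)A$ and $S-\Theta=(I-\pi_e)S$. Writing $[u^j]$ for the coefficient of $u^j$, we obtain
\begin{equation}\label{eq:size}
[u^j]A=\O(n^{-\max(j,b)}),\qquad[u^j]D=\O(n^{1-\max(j,a)}).
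\end{equation}

\begin{lem}\label{lem:err}
The error of the scheme satisfies
\[
|\mu-m|\le C\Big(\sum_{\ell=0}^R|\Lambda(AD^\ell)|+n^{1-3b}+n^{-R}\Big).
\]
\end{lem}

\begin{proof}
Since $\phi'(m)=\O(n^{-1})$, the integral $Z=\int e^{-n(\phi(x)-\phi(m))}dx$ is of order $\sigma$. On a fixed neighborhood of $0$, $T$ is a diffeomorphism and $T(y)T'(y)/y>0$. Substitute $x=m+T(\sigma z)$. By the definition of $\psi$,
\[
\mu-m=\frac{\sigma^2}{Z}\int_{|z|\le\log n}z\,e^{-n\psi(\sigma z)}dz+\O(n^{-R}).
\]
On this range, $n\psi(\sigma z)=S(z^2)+\sigma^{-1}zA(z^2)+\O(n^{-R}z^{2R+2})$. Pairing $z$ with $-z$ gives
\[
\mu-m=-\frac\sigma Z\int_{|z|\le\log n}\sigma z\sinh\big(\sigma^{-1}zA(z^2)\big)e^{-S(z^2)}dz+\O(n^{-R}).
\]
By \eqref{eq:size}, $\sigma z\sinh(\sigma^{-1}zA)=z^2A+\O(nz^4|A|^3)$, and the last term contributes $\O(n^{1-3b})$. Finally, write $e^{-S}=e^{-\kappa_0}e^{-\theta_1u}e^{\theta_1u-\Theta}e^{-D}$. The polynomials $\theta_1u-\Theta$ and $D$ have coefficients $\O(n^{-1})$. Expanding their exponentials to order $R$ and extending the integral to $\R$ costs $\O(n^{-R})$.
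\end{proof}

\subsection{Error $n^{-(2k-3)}$ with $k$ numbers}

At $n^{-1}=0$, the functional $\Lambda$ is integration against the Laguerre weight $u^{1/2}e^{-\theta_1u}$ on $(0,\infty)$. Its monic orthogonal polynomial of degree $k$ has simple real zeros. The Gauss rule on these zeros has positive weights and is exact up to degree $2k-1$ \cite{szego}.

By perturbation, for large $n$ there is still a monic polynomial $L$ of degree $k$ with $\Lambda(Lu^j)=0$ for $j<k$. Its zeros are real, simple and smooth in $(\theta,n^{-1})$. Write $L=PQ$ with $P$ and $Q$ monic, where $P$ has the $b-1$ smallest zeros and $Q$ has the $a$ largest. Then $P$ is positive at the zeros of $Q$. The Gauss rule gives $\Lambda(P)>0$ at $n^{-1}=0$, and hence for large $n$. We choose the projections as follows.
\begin{itemize}
\item $\pi_ef$ is the remainder of $f$ modulo $Q$, with its constant term removed.
\item $\pi_of$ is the polynomial of degree less than $b$ that agrees with $f$ at the zeros of $P$ and has the same value under $\Lambda$. It exists and is unique because $\Lambda(P)\ne0$.
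\end{itemize}
Let $\kappa_0$ be the constant term of the remainder of $S$ modulo $Q$. Only the terms of $S$ of degree at least $a$ contribute to it, so it is $\O(n^{1-a})$. Equations \eqref{eq:refl} now say that
\[
\Lambda(A)=0,\qquad P\text{ divides }A,\qquad Q\text{ divides }D .
\]

For $\ell\ge1$, it follows that $L$ divides $AD^\ell$. On multiples of $L$, the functional $\Lambda$ agrees with $f\mapsto\Lambda(f-(f\bmod L))$, which vanishes on all polynomials of degree less than $2k$. So $|\Lambda(AD^\ell)|$ is bounded by a constant times the largest coefficient of $AD^\ell$ of degree at least $2k$. By \eqref{eq:size},
\[
\Lambda(AD^\ell)=\O\big(n^{\ell-\max(2k,\;b+\ell a)}\big).
\]
For $\ell\le3$, this is $\O(n^{3-2k})$. For $\ell\ge4$, it is $\O(n^{-2k})$, because $b+\ell(a-1)\ge4k-3b\ge2k$. Since $3b-1\ge2k-3$, Lemma \ref{lem:err} gives $|\mu-m|=\O(n^{-(2k-3)})$. \qed

\subsection{Error $n^{-5}$ with three numbers}

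For $k=3$, a different choice of projections reaches the lower bound. Here $a=b=2$ and $\Theta=\theta_1u$. Up to a positive factor, $\Lambda$ is the expectation $E$ under which $w=\theta_1u$ has the Gamma distribution with shape $3/2$ and rate $1$. Put
\[
L_1=w-\tfrac32,\qquad L_2=w^2-5w+\tfrac{15}4 .
\]
Integration by parts gives $E[L_1f]=E[wf']$ and $E[L_2f]=E[w^2f'']$ for polynomials $f(w)$. For a real number $\xi$, let
\[
Q=\big(w-\tfrac52+\xi\big)^2,\qquad P=\xi L_2-\tfrac52L_1 .
\]
The two identities yield
\begin{align*}
E[L_1Q]&=3\xi,&E[L_1Q^2]&=6\xi^3+45\xi+30,\\
E[L_2Q]&=\tfrac{15}2,&E[L_2Q^2]&=45\big((\xi+1)^2+\tfrac72\big).
\end{align*}
Hence $E[P]=E[PQ]=0$ and $E[PQ^2]=30\big((\xi+1)^3-\frac72\big)$. Also $E[Pw]=-15/4$. We choose $\xi=(7/2)^{1/3}-1$, so that
\begin{equation}\label{eq:three}
\Lambda(P)=\Lambda(PQ)=\Lambda(PQ^2)=0 .
\end{equation}

Define $\pi_ef=u\,\Lambda(Pf)/\Lambda(Pu)$. Define $\pi_of$ as the polynomial of degree at most one that gives the same values as $f$ to $\Lambda(\cdot)$ and $\Lambda(\cdot\,Q)$. It exists and is unique because $\operatorname{Cov}(w,Q)=3\xi\ne0$.

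By \eqref{eq:three}, $(I-\pi_o)u^2$ is a multiple of $P$, and $(I-\pi_e)u^2$ is a multiple of $Q-Q(0)$. For a suitable $\kappa_0=\O(n^{-1})$, we can therefore write
\[
A=n^{-2}\alpha P+n^{-3}A_1,\qquad D=n^{-1}\alpha'Q+n^{-2}D_1,
\]
where $\alpha$, $\alpha'$ and the coefficients of $A_1$ and $D_1$ are bounded. Moreover, $\pi_oA_1=0$ and $\pi_eD_1=0$, which means that
\begin{equation}\label{eq:rest}
\Lambda(A_1)=\Lambda(A_1Q)=\Lambda(PD_1)=0 .
\end{equation}
From \eqref{eq:three} and \eqref{eq:rest},
\[
\Lambda(A)=0,\qquad\Lambda(AD)=n^{-5}\Lambda(A_1D_1),\qquad
\Lambda(AD^2)=n^{-4}\alpha\alpha'^2\Lambda(PQ^2)+\O(n^{-5})=\O(n^{-5}).
\]
For $\ell\ge3$, we have $\Lambda(AD^\ell)=\O(n^{-2-\ell})=\O(n^{-5})$. Since $1-3b=-5$ and $R=6$, Lemma \ref{lem:err} gives $|\mu-m|=\O(n^{-5})$. This completes the proof of Theorem \ref{thm:refl}. \qed

\end{document}
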